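# A Short Proof of the Limit Theorem for the Observation Closest to the Origin

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

De Haan and Resnick proved that the point of smallest modulus in an i.i.d. sample can be scaled to converge in distribution, with a non-degenerate limiting modulus, exactly when the sampled distribution is regularly varying at the origin with positive index. We give a short self-contained proof in $\mathbb R^d$. Sufficiency comes from a race between two exponential variables. Necessity comes from comparing the closest observation with the first one to fall in a small ball. Ties need no separate treatment and may be broken by any rule.

**Contents.**

1. Introduction
2. Regular Variation and the Limit of the Closest Observation
3. Equivalent Forms of the Regular Variation Condition

References

*Keywords and phrases:* multivariate regular variation, implicit extremes, competing risks, coupling.

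## 1. Introduction.

Let $X,X_1,X_2,\dots$ be i.i.d. random vectors in $\mathbb R^d$. Write $\Sigma$ for the unit sphere and $\theta(x)=x/|x|$ for the direction of $x$, with $\theta(0)$ a fixed point of $\Sigma$. Let $X_n^*$ be an observation of least modulus among $X_1,\dots,X_n$, selected by any measurable rule, randomized or not. The problem is to characterize the distributions for which some constants $c_n>0$ give

$$
X_n^*/c_n\Rightarrow Y,\qquad Y \text{ finite},\quad |Y|\text{ non-degenerate}. \tag{1}
$$

De Haan and Resnick (1979) showed that the answer is regular variation at $0$. They write the law of $X_n^*$ as an integral and pass to the limit by uniform convergence and the Helly–Bray lemma. Their converse uses extreme value theory and the selection theorem, and ties require a further binomial calculation. They also note that sufficiency follows from convergence to a Poisson process.

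The closest later work known to us is Scheffler and Stoev (2017), on the observation that maximizes a homogeneous loss. Their Lemma 2.1 avoids the tie calculation by bounding the law between two integrals. Their limit theorem (Theorem 3.14) then uses locally uniform convergence of the integrands and the polar decomposition of the limit measure. The converse is their Theorem 4.4.

The proof in section 2 needs no integral formula or integral bounds for the law of $X_n^*$, and no point processes. Each direction rests on one comparison, (4) or (6), which holds whether or not there are ties. Neither the one-dimensional limit theory nor the polar decomposition is assumed. In section 3 we check that the usual forms of the regular variation condition agree.

## 2. Regular Variation and the Limit of the Closest Observation.

Put $F(t)=P[|X|\le t]$. Regular variation at $0$ is defined by either of the following conditions.

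(i) For some constants $0<c_n\to0$ and some measure $\nu$ on $\mathbb R^d$, finite on bounded sets and with $\nu(\mathbb R^d\setminus\{0\})>0$,

$$
nP[X/c_n\in\cdot\,]\to\nu\quad\text{vaguely}.
$$

(ii) For some constants $0<c_n\to0$, some $0<\alpha<\infty$ and some probability measure $S$ on $\Sigma$,

$$
nP[|X|\le c_nr,\ \theta(X)\in B]\to r^\alpha S(B) \tag{2}
$$

for all $r>0$ and all $S$-continuity sets $B$, that is, Borel sets with $S(\partial B)=0$.

These are the conditions of de Haan and Resnick, with two conventions made explicit. The measure $\nu$ must have mass off the origin (see the example below), and in the plane the angles $0$ and $2\pi$ are identified. We work with (ii). Its equivalence with (i) is proved in section 3.

Besides the portmanteau, continuous mapping and Riesz representation theorems, we use the following criterion (Billingsley, 1999, Theorem 2.2). Probability measures $P_n$ on a metric space converge weakly to a probability measure $P$ if $P_n(A)\to P(A)$ on a class of Borel sets that is closed under finite intersections and yields every open set as a countable union. We call this the *rectangle criterion*. It will be applied to half-open rectangles in $(0,\infty]^2$, and to the sets $(a,b]\times B$ in $(0,\infty)\times\Sigma$ with $B$ an $S$-continuity set.

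**Theorem 1** (de Haan and Resnick).

*Constants $c_n>0$ satisfying (1) exist if and only if the distribution of $X$ is regularly varying at $0$. More precisely, (ii) implies (1) with the same constants and with*

$$
P[|Y|>r,\ \theta(Y)\in B]=e^{-r^\alpha}S(B),\qquad r\ge0,\ B\subset\Sigma\text{ Borel}. \tag{3}
$$

*Conversely, any constants satisfying (1) satisfy (ii) after multiplication by a fixed positive number. Thus every limit in (1) has the form (3) up to scale, and $|Y|$ and $\theta(Y)$ are independent.*

**Proof:**

*Sufficiency.* Assume (ii). Then $P[X=0]=0$, since $nF(0)\le nF(c_n)\to1$. Fix an $S$-continuity set $B$ and put $p=S(B)$. Let $V_n$ be the minimum of $(|X_i|/c_n)^\alpha$ over those $i\le n$ with $\theta(X_i)\in B$. Let $W_n$ be the minimum over the remaining $i\le n$, an empty minimum being $\infty$. Applying (2) to $B$ and to its complement gives, for $v,w>0$,

$$
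P[V_n>v,\ W_n>w]=\Big(1-\frac{pv+(1-p)w+o(1)}{n}\Big)^n\to e^{-pv-(1-p)w}.
$$

So $(V_n,W_n)\Rightarrow(V,W)$ in $(0,\infty]^2$, where $V$ and $W$ are independent exponential variables with rates $p$ and $1-p$. (Rate $0$ means the value $\infty$.) However ties are broken, for $r>0$ we have

$$
[r^\alpha<V_n<W_n]\ \subset\ [|X_n^*|>c_nr,\ \theta(X_n^*)\in B]\ \subset\ [r^\alpha<V_n\le W_n]. \tag{4}
$$

Since $P[V=W]=P[V=r^\alpha]=0$, the probabilities of both outer events tend to

$$
P[r^\alpha<V<W]=\int_{r^\alpha}^\infty pe^{-pv}e^{-(1-p)v}\,dv=e^{-r^\alpha}S(B).
$$

By the rectangle criterion, the polar coordinates of $X_n^*/c_n$ converge weakly to the product law (3). Multiplying the two coordinates gives (1).

*Necessity.* Assume (1), and consider first the modulus. Let $\Lambda(r)=-\log P[|Y|>r]\in[0,\infty]$. At each continuity point of $\Lambda$ we have $(1-F(c_nr))^n\to e^{-\Lambda(r)}$, or equivalently $nF(c_nr)\to\Lambda(r)$. Since $|Y|$ is finite and non-degenerate, $\Lambda$ tends to $\infty$ and is finite and positive on some open interval. By the one-dimensional Lemma 1 below, $c_n\to0$ and $\Lambda(r)=kr^\alpha$ with $0<k,\alpha<\infty$. Replacing $c_n$ by $k^{-1/\alpha}c_n$ and $Y$ by $k^{1/\alpha}Y$, we get

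$$
nF(c_nr)\to r^\alpha,\qquad P[|Y|>r]=e^{-r^\alpha}\qquad(r>0). \tag{5}
$$

In particular $F(t)>0$ for $t>0$, and $F(t)\to0$ as $t\downarrow0$.

Now consider the direction. Let $S_t$ be the conditional law of $\theta(X)$ given $|X|\le t$, and let $f:\Sigma\to[0,1]$ be continuous. Let $\tau$ be the first index with $|X_\tau|\le t$, so that $[|X_n^*|\le t]=[\tau\le n]$. Given $\tau=i\le n$, the direction $\theta(X_\tau)$ has law $S_t$. Moreover $X_n^*=X_\tau$ unless one of $X_{i+1},\dots,X_n$ also has modulus at most $t$, and this has conditional probability at most $nF(t)$. Therefore

$$
\Big|\int f\,dS_t-E\big[f(\theta(X_n^*))\ \big|\ |X_n^*|\le t\big]\Big|\le nF(t). \tag{6}
$$

Fix $\varepsilon>0$, take $n=\lceil\varepsilon^\alpha/F(t)\rceil$ and let $t\downarrow0$. Then $n\to\infty$ and $nF(t)\to\varepsilon^\alpha$. If $r<\varepsilon<s$, then (5) gives $F(c_nr)<F(t)<F(c_ns)$ eventually. Hence $t/c_n\to\varepsilon$, and $X_n^*/t\Rightarrow Y/\varepsilon$.

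By (5), $|Y|$ has no atom at $0$ or $\varepsilon$, and $P[|Y|\le\varepsilon]>0$. So the conditional expectation in (6) converges to $E[f(\theta(Y))\mid |Y|\le\varepsilon]$, and it follows that

$$
\limsup_{t\downarrow0}\int f\,dS_t-\liminf_{t\downarrow0}\int f\,dS_t\le2\varepsilon^\alpha .
$$

The left side does not depend on $\varepsilon$, so it is zero. As $\Sigma$ is compact, the Riesz theorem provides a probability measure $S$ with $S_t\Rightarrow S$. For every $S$-continuity set $B$ we conclude that

$$
nP[|X|\le c_nr,\ \theta(X)\in B]=nF(c_nr)\,S_{c_nr}(B)\to r^\alpha S(B).
$$

This is (ii), and the first half of the proof now identifies the law of $Y$. ∎

It remains to supply the one-dimensional step. It is classical (Gnedenko, 1943), and the argument follows Feller (1971, section VIII.8).

**Lemma 1.**

*Let $\Lambda:(0,\infty)\to[0,\infty]$ be non-decreasing and non-constant, with $0<\Lambda<\infty$ on an open interval $I$. Let $C$ be its set of continuity points. Assume one of the following:*

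*(a) for some constants $c_n>0$, $\ nF(c_nr)\to\Lambda(r)$ for all $r\in C$;*

*(b) for some function $U>0$, $\ F(tr)/U(t)\to\Lambda(r)$ as $t\downarrow0$ for all $r\in C$.*

*Then $\Lambda(r)=kr^\alpha$ for all $r>0$, where $0<k,\alpha<\infty$. In case (a), $c_n\to0$.*

**Proof:**

Assume (a). Put $a=\inf\{t:F(t)>0\}$ and take $r<s$ in $I\cap C$. Eventually $F(c_nr)>0$, so $c_nr\ge a$. Also $F(c_ns)\to0$, so $\limsup c_ns\le a$. Together these force $a=0$ and $c_n\to0$.

For small $t$, let $n$ be the largest index with $c_n\ge t$. Then $n\to\infty$ as $t\downarrow0$, and $F(c_{n+1}r)\le F(tr)\le F(c_nr)$ for every $r>0$. Thus (b) holds with $U(t)=1/n$.

Assume (b). Then $F>0$ on $(0,\infty)$, and $L(u)=\lim_{t\downarrow0}F(tu)/F(t)$ exists in $(0,\infty)$ whenever $u=r/s$ with $r,s\in I\cap C$. These quotients cover a neighbourhood of $1$, because $C$ omits only countably many points. The identity

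$$
\frac{F(tuv)}{F(t)}=\frac{F(tuv)}{F(tv)}\cdot\frac{F(tv)}{F(t)}
$$

extends the existence of $L$ to all $u>0$ and gives $L(uv)=L(u)L(v)$. Since $L$ is non-decreasing, $L(u)=u^\alpha$ with $0\le\alpha<\infty$. For fixed $s\in I\cap C$ we get $\Lambda(r)=\Lambda(s)(r/s)^\alpha$ on $C$, and hence everywhere by monotonicity. Finally $\alpha>0$, since $\Lambda$ is not constant. ∎

**Remark**

The two devices in the proof of Theorem 1 are familiar from other settings. The exponential race is the basic calculation of competing risks. Comparing the extreme over a set with the extreme over its complement is standard in random utility theory; cf. Resnick and Roy (1991) and Malmberg and Hössjer (2014). Here it extracts the two numbers that matter from the Poisson limit noted by de Haan and Resnick.

That the first observation in a set has the conditional law is the principle of rejection sampling (von Neumann, 1951). Inequality (6) can also be deduced from the integral bounds of Scheffler and Stoev. The simplification lies in using it at the scale $\varepsilon c_n$, where competition from other observations is nearly absent, so that convergence of $S_t$ follows from the Cauchy criterion.

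**Example**

Suppose $F(t)=1/\log(1/t)$ for small $t$, and take $c_n=e^{-n}$. Then $nF(c_nr)\to1$ for every $r>0$, so $nP[X/c_n\in\cdot\,]$ converges vaguely to the unit mass at $0$. But $F(tr)/F(t)\to1$, so Proposition 1 below rules out (ii), and Theorem 1 rules out (1). The restriction on $\nu$ in (i) therefore cannot be dropped.

## 3. Equivalent Forms of the Regular Variation Condition.

De Haan and Resnick treat the equivalence of (i) and (ii) as background, together with the following continuous-parameter versions.

(i′) For some function $U>0$ and some $\nu$ as in (i), $\ P[X/t\in\cdot\,]/U(t)\to\nu$ vaguely as $t\downarrow0$.

(ii′) $F>0$ on $(0,\infty)$ and, for some $\alpha$ and $S$ as in (ii), $\ P[|X|\le tr,\ \theta(X)\in B]/F(t)\to r^\alpha S(B)$ as $t\downarrow0$, for all $r>0$ and all $S$-continuity sets $B$.

We include a proof so that Theorem 1 is established under each definition.

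**Proposition 1.**

*Conditions (i), (i′), (ii) and (ii′) are equivalent.*

**Proof:**

Throughout, $g$ is a continuous function vanishing outside a ball $\{|x|\le R\}$. For $\nu$ as in (i), the function $\Lambda(r)=\nu\{|x|\le r\}$ is finite, non-decreasing, non-constant and eventually positive, so Lemma 1 is available.

*(ii) implies (i).* We have $nF(c_nR)\to R^\alpha$. By the rectangle criterion, the conditional law of $(|X|/c_n,\theta(X))$ given $|X|\le c_nR$ converges weakly to $R^{-\alpha}\alpha r^{\alpha-1}dr\,S(d\theta)$ on $(0,R]\times\Sigma$. Hence

$$
nEg(X/c_n)\to\int_\Sigma\int_0^\infty g(r\theta)\,\alpha r^{\alpha-1}\,dr\,S(d\theta).
$$

*(i) implies (i′).* Lemma 1(a) gives $nF(c_nr)\to kr^\alpha$ for all $r>0$. Take $n=\lceil k/F(t)\rceil$ and let $t\downarrow0$. As in the proof of Theorem 1, $n\to\infty$ and $t/c_n\to1$. By uniform continuity of $g$,

$$
n\,|Eg(X/t)-Eg(X/c_n)|\le o(1)\,nF(2Rc_n)\to0 .
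$$

So (i′) holds with $U(t)=1/n$.

*(i′) implies (ii′).* Lemma 1(b) gives $\nu\{|x|\le r\}=kr^\alpha$. Thus $F>0$ on $(0,\infty)$ and $F(tr)/F(t)\to r^\alpha$, and $U\sim F/k$ is regularly varying. Also $\nu$ charges neither the origin nor the unit sphere. Therefore $S_t\Rightarrow S$, where $S(B)=\nu\{|x|\le1,\ \theta(x)\in B\}/k$. The quotient in (ii′) equals $S_{tr}(B)F(tr)/F(t)$, and so has the required limit.

*(ii′) implies (ii).* Taking $B=\Sigma$ gives $F(tr)/F(t)\to r^\alpha$, which forces $F(0)=0$. For $n\ge2$ put $c_n=\inf\{t:F(t)\ge1/n\}$, so that $0<c_n\to0$. For $0<r<1$ we have $F(c_nr)<1/n\le F(c_n)$, whence

$$
1\le nF(c_n)\le F(c_n)/F(c_nr)\to r^{-\alpha}.
$$

Letting $r\uparrow1$ shows that $nF(c_n)\to1$. Now (2) follows from (ii′) with $t=c_n$. ∎
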